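# One Ratio per Step: The Expressive Power of Learned Diffusion Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned diffusion solvers freeze the network and tune only scalars. DC-Solver tunes a single compensation ratio per step. We study what such solvers can generate when the number of steps is allowed to grow. For every smooth Lipschitz network that satisfies explicit nondegeneracy and asymmetry conditions, we prove that DC-Solver approximates every measurable map from noise to samples in probability, and hence every distribution weakly. This holds with its default quadratic compensation, a prescribed time grid and bounded ratios. For the exact denoiser of a finite, centered, full-dimensional dataset, we determine the limits exactly: they are the maps and distributions that respect the orthogonal product structure and the symmetries of the data. Solvers with arbitrary scalar coefficients have the same limits. We also determine the cost of fitting, in exact arithmetic, for datasets in general position in $\mathbb R^d$. Sending $m\ge d$ generic seeds arbitrarily close to arbitrary targets takes $\Theta(\sqrt{md})$ evaluations with arbitrary scalar coefficients. It takes $\Theta(md)$ evaluations for DDIM with dynamic compensation, a learned grid and unrestricted ratios.

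## 1 Introduction

A diffusion model generates a sample by solving an ODE whose vector field is a neural network. Fast samplers such as DDIM [2], DPM-Solver++ [3] and UniPC [4] combine network outputs using coefficients from numerical analysis. Learned solvers tune these coefficients while the network stays frozen [1, 5, 6, 7]. DC-Solver, by Zhao et al. [1], is among the most economical. It learns one ratio per step, and uses it to replace the newest buffered output by an interpolated value.

How much can be learned in this way? The solver has no vector or matrix parameters, and the same scalars must serve every seed. It seems able to do little more than reduce the discretization error. The restriction to scalar combinations has recently motivated richer solver architectures [8].

In this paper we show that, given enough steps, the restriction costs very little.

1. **Universality (Theorem 1).** For a nondegenerate network without affine symmetries, the ratios of DC-Solver alone can approximate any generator. One list of ratios can do so for finitely many inequivalent networks at once, with a different target for each. The network need not be accurate, or even trained.
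2. **The exact obstructions (Theorem 2).** For the exact denoiser of a finite, centered, full-dimensional dataset, scalar solvers preserve two things: the independence of orthogonal factors of the data, and the isometries between these factors. DC-Solver approximates everything that is compatible with them.
3. **The cost (Theorem 3).** For datasets in general position, a solver with arbitrary scalar coefficients imitates any generator with $n$ logistic neurons using $n+4d$ evaluations, whatever the accuracy. We also find the order of the number of evaluations needed to fit $m\ge d$ datapoints, both for these solvers and for DDIM with dynamic compensation on a learned grid.

The mechanism comes from a detail of [1]: the compensated value is written back into the buffer. With quadratic interpolation, the buffer can then keep two vectors for as long as we wish. Together with the current sample, they form a three-register machine that is programmed by the ratios.

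These are results on expressive power. They do not give a faster sampler at 5 to 10 evaluations.

## 2 Related Work

**Learned solvers.** Bespoke non-stationary solvers [5] allow arbitrary scalar combinations of the seed and all earlier outputs. S4S [6] and DyWeight [7] learn multistep weights. Kim et al. [8] observe that such updates stay in the span of the available evaluations, and propose to go beyond it. The analysis in [1] concerns the convergence order when the ratios are fitted to the model's own ODE. A separate line of work determines how many evaluations are needed to sample the model's own distribution [9, 10]. To our knowledge, the set of maps and distributions that learned solvers can reach has not been described before.

**Universality with frozen components.** The closest results come from control theory. Cuchiero, Larsson and Teichmann [11] show that five suitable vector fields with scalar controls interpolate finite training sets. Agrachev and Sarychev [12] give Lie-algebraic conditions for approximating maps by controlled flows. Cheng et al. [13] show that interpolation and approximation are different properties in general. In these works the controls select or weight vector fields directly. Here the network is given, its time argument only moves forward, and the control enters through an interpolation formula.

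**Tools.** Computing and uncomputing with three registers is the idea of Ben-Or and Cleve [15]. Difference quotients of an activation are a standard device in universal approximation [14]. The square-root saving in polynomial evaluation is due to Paterson and Stockmeyer [16]. Our density argument combines Goursat's lemma, central polynomials [17] and the Stone–Weierstrass theorem for modules [18].

## 3 Method

### 3.1 Preliminaries: Samplers with Scalar Coefficients

Let $\tau\in[0,1]$ run from noise to data, and let $t(\tau)$ be the diffusion time. For a network $\beta$ that predicts the data or the noise, the sampling ODE has the form

$$x'=w(x,\tau):=\lambda(\tau)x+\mu(\tau)\beta(x,\tau),\qquad x(0)=z\sim\mathcal N(0,I_d).\tag{1}$$

**Assumption 1.** The functions $\beta,\lambda,\mu,t$ are smooth, and $\beta$ is Lipschitz in $x$, uniformly in $\tau$. The functions $\mu$ and $t'$ never vanish.

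Put $h=1/M$, $\tau_i=ih$ and $t_i=t(\tau_i)$. A predictor-corrector sampler starts from $x_0=\tilde x_0=z$ and uses a bounded number of buffered vectors $b_i,b_{i-1},\dots$:

$$\tilde x_{i+1}=A_ix_i+\sum_lB_{i,l}b_{i-l},\qquad x_{i+1}=C_ix_i+D_i\beta(\tilde x_{i+1},\tau_{i+1})+\sum_lE_{i,l}b_{i-l}.\tag{2}$$

**Assumption 2.** The scalars $A_i-1$, $C_i-1$, $B_{i,l}$, $D_i$, $E_{i,l}$ are $O(h)$. Apart from a bounded number of first and last steps,

$$C_i=1+h\lambda(\tau_i)+O(h^2),\quad D_i=h\gamma\mu(\tau_i)+O(h^2),\quad E_{i,l}=h\gamma_l\mu(\tau_i)+O(h^2),$$

where the constants satisfy $\gamma+\sum_l\gamma_l=1$ and $\gamma\ne1$.

DDIM and multistep DPM-Solver++ satisfy this with $\gamma=0$. For UniPC, $\gamma$ is the leading Adams–Moulton weight.

*DC-Solver* uses (2) with the buffer

$$b_i=\ell_{i,0}\,\beta(\tilde x_i,\tau_i)+\ell_{i,1}b_{i-1}+\ell_{i,2}b_{i-2}.\tag{3}$$

Here $\ell_{i,0},\ell_{i,1},\ell_{i,2}$ are the Lagrange weights of the nodes $t_i,t_{i-1},t_{i-2}$ at the point $\rho_it_i+(1-\rho_i)t_{i-1}$. The ratio $\rho_i=1$ means no compensation, and $\rho_0=\rho_1=1$. This is the default order $K=2$ of [1], with the buffer overwritten as in its Algorithm 2.

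More generally, a *scalar solver* with $N$ evaluations outputs $x_{N+1}$, where

$$x_i=c_{i0}z+\sum_{1\le j<i}c_{ij}\,\beta(x_j,\tau_j),\qquad 1\le i\le N+1.\tag{4}$$

The real coefficients and the times are arbitrary, but do not depend on $z$. DC-Solver is a scalar solver.

### 3.2 The Buffer as Memory

For one ratio $\rho_i^\circ=-1+O(h)$, the interpolation point is $t_{i-2}$ and (3) reads $b_i=b_{i-2}$. We call this step a *hold*. During holds, the even and odd buffer entries store two vectors $U$ and $V$.

Perturbing the even and odd ratios by $-4h\omega_1$ and $-4h\omega_2$ changes these vectors slowly. Write $u=U-\beta(x,\tau)$, $v=V-\beta(x,\tau)$ and $\kappa=(1-\gamma)\mu/2\ne0$. Lemma 1 shows that, as $h\to0$, the sampler follows the control system

$$x'=w+\kappa(u+v),\qquad U'=\omega_1(3u-4v),\qquad V'=\omega_2(3v-4u).\tag{5}$$

We will run a whole program on the registers $(x,u,v)$ inside a short time window, and use $\rho_i=1$ everywhere else.

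### 3.3 Nondegenerate Networks

Fix a time $\tau_*\in[0,1)$ and define

$$f=\beta(\cdot,\tau_*),\qquad J=\nabla f,\qquad a=\partial_\tau\beta(\cdot,\tau_*)+J\,w(\cdot,\tau_*).$$

Thus $a$ is the rate of change of the network output along (1).

A point $x$ is **cyclic** if $\mathbb R^d$ is the only linear subspace $H$ such that $a(x+u)\in H$ and $f(x+u)-f(x)\in H$ for all $u\in H$. Any such $H$ contains $a(x)$ and is invariant under $J(x)$. Hence $x$ is cyclic whenever

$$\det[a,Ja,\dots,J^{d-1}a](x)\neq0.\tag{6}$$

The network is **nondegenerate** if:

- $f$ is not affine;
- the matrices $J(x)$ generate $M_d(\mathbb R)$ as a unital algebra;
- almost every point is cyclic.

For an analytic network, the last condition follows from (6) at a single point.

A **link** from a network $\beta^i$ to a network $\beta^j$ is an affine bijection $Tx=Lx+c$ such that

$$J^j(Tx)L=LJ^i(x),\qquad a^j(Tx)=La^i(x)\qquad\text{for all }x.$$

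The links from a network to itself are its affine symmetries at time $\tau_*$.

## 4 Results

### 4.1 Main Results

Assumptions 1 and 2 are in force throughout, except that Theorem 3(c) uses a learned grid.

**Theorem 1 (Universality).** *Let $\beta^1,\dots,\beta^r$ be networks on $\mathbb R^{d_1},\dots,\mathbb R^{d_r}$ that are nondegenerate at a common time $\tau_*$. Suppose that the only links among them are the identities from each network to itself. Let $F^j:\mathbb R^{d_j}\to\mathbb R^{d_j}$ be Borel maps, and let $\varepsilon>0$. For all large $M$ there is one list of ratios in $\{1\}\cup[-1-\varepsilon,-1+\varepsilon]$ for which the DC-Solver outputs $S^j$ satisfy*

$$\Pr\big(\|S^j(z)-F^j(z)\|>\varepsilon\big)<\varepsilon\qquad\text{for every }j.$$

Every distribution on $\mathbb R^d$ is a Borel image of the Gaussian. So the output law can approach any distribution weakly. In particular it can approach the true data law, however inaccurate the network is. The networks $\beta^j$ may be one model under different prompts or guidance scales.

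**Corollary 1 (Untrained networks).** *Let $\beta(x,\tau)=W\tanh(Ax+b+\tau c)$ have more than $d$ hidden units. For almost every $(W,A,b,c)$, Theorem 1 applies to $\beta$.*

We next consider the *exact denoiser* of a distribution $p$, which is $\mathbb E[y\mid\alpha y+\sigma\xi=x]$ for independent $y\sim p$ and $\xi\sim\mathcal N(0,I)$. Here $\alpha,\sigma$ are smooth and positive on $[0,1]$, and $(\alpha/\sigma)'>0$. The corresponding noise predictor may be used instead.

A *dataset* is a finitely supported $p$ with mean zero whose support spans $\mathbb R^d$. It is *indecomposable* if it is not a product over any nontrivial orthogonal splitting. Fix an orthogonal decomposition $\mathbb R^d=H_1\oplus\dots\oplus H_r$ for which $p=p_1\otimes\dots\otimes p_r$ has indecomposable factors.

An *isomorphism* is a linear isometry $L:H_i\to H_j$ that carries $p_i$ to $p_j$, where $i=j$ is allowed.

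- A Borel map is *admissible* if it acts factorwise, $F=(F_1,\dots,F_r)$, and $F_j\circ L=L\circ F_i$ for every isomorphism.
- A distribution is *admissible* if it is a product $q_1\otimes\dots\otimes q_r$ and every isomorphism carries $q_i$ to $q_j$.

**Theorem 2 (Exact characterization).** *For the exact denoiser of a dataset, the following sets of maps coincide, up to changes on null sets:*

1. *the limits in probability of DC-Solvers with ratios in $[-2,1]$;*
2. *the limits in probability of scalar solvers;*
3. *the admissible maps.*

*For both classes of solvers, the weak limits of the output laws are exactly the admissible distributions.*

So every distribution can be reached if and only if the dataset is indecomposable and has no nontrivial orthogonal symmetry. If an indecomposable dataset has the horizontal flip as its only nontrivial symmetry, the reachable distributions are exactly the flip-invariant ones.

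### 4.2 More Analyses

**Number of evaluations.** Let $d\ge2$. A dataset is in *general position* if its points have distinct norms and no three of them are collinear or form a right angle. A class of solvers *fits* the seeds $z_1,\dots,z_m$ if its output tuples $(S(z_1),\dots,S(z_m))$ are dense in $(\mathbb R^d)^m$.

**Theorem 3 (Cost).** *Consider the exact denoiser of a dataset in general position.*

*(a) Every feedforward network $\mathbb R^d\to\mathbb R^d$ with $n$ logistic neurons, arbitrary skip connections and an affine output is a locally uniform limit of scalar solvers with $n+4d$ evaluations.*

*(b) For any $m$ distinct seeds, the least number $N$ of evaluations with which scalar solvers fit them satisfies*

$$\sqrt{2md}-3\le N\le4\sqrt{md}+4d.$$

*(c) Consider DDIM with the compensation (3), a freely chosen increasing grid and real ratios. For almost every choice of $m$ seeds, the least number $M$ of steps with which it fits them satisfies $md/6\le M\le Cmd$, where $C$ is an absolute constant.*

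In both (b), for $m\ge d$, and (c), the parameter count gives the right order. Learning all the coefficients in (4) therefore saves a square root in the number of evaluations.

**Limitations.** Theorems 1 and 2 give no bound on $M$. Their ratios near $-1$ are far from the default value $1$, and we do not claim that the search procedure of [1] finds them. Theorem 3 uses large coefficients and exact arithmetic, and its bounds in (b) do not match when $m$ is much smaller than $d$. Our results on dynamic compensation rely on overwriting the buffer, and do not cover linear compensation ($K=1$).

## 5 Conclusions

With enough steps, one bounded ratio per step turns a nondegenerate, asymmetric diffusion model into a universal generator. For exact denoisers of datasets, the only obstructions are product structure and symmetry, and they constrain every scalar solver. For these models, larger families of scalar coefficients can reduce the number of evaluations, but they cannot enlarge the set of limits.

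## Appendix A. Universality of DC-Solver

Limits of continuous maps are locally uniform unless stated otherwise. Let $\Phi_1$ and $\Phi_2$ be the flows of (1) over $[0,\tau_*]$ and $[\tau_*,1]$. Both are bi-Lipschitz diffeomorphisms.

### A.1 The Continuous Limit

**Lemma 1.** *Fix $0<\delta<1-\tau_*$ and piecewise constant controls $\omega_1,\omega_2$. Define $S(z)$ by solving (1) up to $\tau_*$, then (5) for time $\delta$ starting from $u=v=0$, and then (1) up to time $1$. There are ratios, each equal to $1$ or to $-1+O(h)$, for which DC-Solver converges to $S$ as $M\to\infty$.*

*Proof.* Outside the window $[\tau_*,\tau_*+\delta]$ take $\rho_i=1$. Inside it, for $i\ge2$, take $\rho_i=\rho_i^\circ-4h\omega(\tau_i)$. Here $\omega=\omega_1$ for even $i$ and $\omega=\omega_2$ for odd $i$.

For equally spaced nodes, the weights in (3) are $\rho(\rho+1)/2$, $1-\rho^2$ and $\rho(\rho-1)/2$. Their derivatives at $-1$ are $-\frac12$, $2$ and $-\frac32$. On our grid, the weights at $\rho_i^\circ$ are exactly $(0,0,1)$, and their derivatives differ from these values by $O(h)$. So inside the window

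$$(\ell_{i,0},\ell_{i,1},\ell_{i,2})=(2h\omega,\,-8h\omega,\,1+6h\omega)+O(h^2).$$

Since $\beta$ has linear growth, the discrete Gronwall inequality bounds $x_i,\tilde x_i,b_i$ on each of the three time intervals. The bounds are uniform in $M$ and over compact sets of seeds. Hence $\tilde x_i=x_i+O(h)$, and inside the window

$$b_i-b_{i-2}=2h\omega\,\big[3(b_{i-2}-\beta)-4(b_{i-1}-\beta)\big]+O(h^2),$$

where $\beta=\beta(x_i,\tau_i)$.

Let $U,V$ be the latest even and odd entries. At the start of the window, all entries in use equal $\beta+O(h)$. Throughout the window, each entry in use equals $U+O(h)$ or $V+O(h)$, according to its parity. Over two consecutive steps, each lag in (2) meets one entry of each parity. Therefore

$$x_{i+2}-x_i=2h\Big[\lambda x_i+\gamma\mu\beta+(1-\gamma)\mu\,\frac{U+V}2\Big]+O(h^2).$$

The last two displays are Euler's method with step $2h$ for the globally Lipschitz system (5), with defect $O(h^2)$. A bounded number of exceptional steps, including those where a control jumps, have defect $O(h)$. Gronwall's inequality gives convergence in the window.

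Outside the window, (2) is in the same way Euler's method for (1) with defect $O(h^2)$. The entries left in the buffer after the window change $x$ by $O(h)$ in total. ∎

### A.2 Programming the Registers

In the coordinates $(x,u,v)$, system (5) has the extra term $-\frac{d}{d\tau}\beta(x,\tau)$ in both $u'$ and $v'$. Call a map of $(x,u,v)$ *instant* if it is a limit of solution maps of (5) that start at $\tau_*$ and have durations tending to zero. Registers that are not mentioned in an assignment stay unchanged.

**Lemma 2.** *Instant maps are closed under limits, under composition, and under conjugation by $GL_2(\mathbb R)$ acting on the pair $(u,v)$. For every $c\in\mathbb R$ and every $2\times2$ matrix $G$ with $\det G>0$, the following maps are instant:*

$$(u,v)\leftarrow G(u,v),\qquad x\leftarrow x+cv,\tag{7}$$

$$u\leftarrow u+c\,[f(x+v)-f(x)],\qquad u\leftarrow u+c\,a(x+v).\tag{8}$$

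*Proof.* Closure under limits is a diagonal argument. To compose two instant maps, choose the control for the later one first. Its solution map is continuous in the initial state and the initial time. It then suffices to make the earlier control short and accurate enough.

*Linear operations.* Apply $\omega_1=c/\delta$ or $\omega_2=c/\delta$ for time $\delta$, with the other control zero. From any starting time, the limit as $\delta\to0$ fixes $x$ and acts on $(u,v)$ by $e^{cX}$ or $e^{cY}$, where

$$X=\begin{pmatrix}3&-4\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0\\-4&3\end{pmatrix}.$$

We have $[X,Y]-3X+3Y=\operatorname{diag}(7,-7)$. The brackets of this matrix with $X$ and $Y$ are nonzero multiples of the two off-diagonal matrix units. So $X$ and $Y$ generate $\mathfrak{gl}_2$, and their exponentials generate all matrices with positive determinant.

Exchanging $\omega_1$ and $\omega_2$ exchanges the roles of $u$ and $v$. Hence we may conjugate by the swap, and so by all of $GL_2$.

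*Waiting with small registers.* Multiply $(u,v)$ by $\delta$, wait for time $\delta$ with zero controls, and divide $(u,v)$ by $\delta$. During the wait, $U$ and $V$ are constant, $x$ changes by $\delta w+O(\delta^2)$, and $\beta$ changes by $\delta a(x)+O(\delta^2)$. In the limit we obtain the instant map

$$(u,v)\leftarrow(u-a(x),\,v-a(x)).$$

Conjugation gives $u\leftarrow u+c\,a(x)$.

*Waiting with one large register.* Divide $v$ by $\delta$, wait for time $\delta$, and multiply $v$ by $\delta$. During the wait, $x'=\kappa v/\delta+O(1)$, where $v$ is the original value and $\kappa=\kappa(\tau_*)$. The limit is

$$(x,u,v)\mapsto\big(x+\kappa v,\ u+f(x)-f(x+\kappa v),\ v\big).$$

After conjugation by $\operatorname{diag}(s_1,s_2)$, this adds $\kappa s_2v$ to $x$ and $[f(x)-f(x+\kappa s_2v)]/s_1$ to $u$. Letting $s_1\to\infty$ gives $x\leftarrow x+cv$.

Take $s_2=1/\kappa$ and $s_1=-1/c$, and follow this by $x\leftarrow x-v$. This gives the first map in (8). The second is the sequence $x\leftarrow x+v$, $u\leftarrow u+c\,a(x)$, $x\leftarrow x-v$. ∎

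Let $\mathcal G_0$ be the smallest linear space of maps $\mathbb R^d\to\mathbb R^d$ that is closed under

$$g\mapsto f\circ(\mathrm{id}+g)-f,\qquad g\mapsto a\circ(\mathrm{id}+g).\tag{9}$$

Its closure $\mathcal G$ is also closed under (9).

**Lemma 3.** *For every $g\in\mathcal G$, the map $\Phi_2\circ(\mathrm{id}+g)\circ\Phi_1$ is a limit of maps $S$ from Lemma 1.*

*Proof.* By Lemma 2, the maps $g$ for which $u\leftarrow u+g(x)$ is instant form a closed linear space. For such a $g$, the maps $v\leftarrow v\pm g(x)$ are instant too. Run

$$v\leftarrow\delta v,\quad v\leftarrow v+g(x),\quad u\leftarrow u+f(x+v)-f(x),\quad v\leftarrow v-g(x),\quad v\leftarrow v/\delta.\tag{10}$$

This restores $v$ and adds $f(x+g(x)+\delta v)-f(x)$ to $u$. Letting $\delta\to0$ shows that the space is closed under the first operation in (9). The second operation is handled in the same way. So the space contains $\mathcal G$.

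Finally, start from $u=v=0$, and apply $u\leftarrow u+g(x)$ and then $x\leftarrow x+u$. ∎

### A.3 Density

Given several networks, we apply the preceding lemmas to the block network $(\beta^1,\dots,\beta^r)$. Elements of $\mathcal G$ act blockwise. We view them as functions on the disjoint union $\Omega$ of the spaces $\mathbb R^{d_j}$.

We use two classical results.

- **Central polynomials** [17]. For every $n$ there is a polynomial in noncommuting variables, without constant term, whose values on $M_n(\mathbb R)$ are scalar matrices and are not all zero. Padding with zeros shows that it vanishes on smaller matrices.
- **Stone–Weierstrass for modules** [18]. Let $K$ be a compact Hausdorff space and $\mathcal Z\subset C(K;\mathbb R)$ a unital algebra. Let $\mathcal W\subset C(K;\mathbb R^n)$ be a $\mathcal Z$-module. A continuous function is in the closure of $\mathcal W$ if, on each common level set of $\mathcal Z$, it is a uniform limit of elements of $\mathcal W$.

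**Lemma 4.** *Suppose that all the networks are nondegenerate. Let $K\subset\Omega$ be a compact set of cyclic points. Let $g_*$ be continuous on $K$, with $g_*(Tx)=Lg_*(x)$ whenever $T$ is a link with linear part $L$ and $x,Tx\in K$. Then $g_*$ is a uniform limit on $K$ of elements of $\mathcal G$.*

*Proof.* For $g,\hat g\in\mathcal G$, difference quotients in (9) show that $J(\mathrm{id}+g)\,\hat g\in\mathcal G$. Thus $\mathcal G$ is a module over the unital algebra $\mathcal A$ generated by the matrix fields $J(\mathrm{id}+g)$, $g\in\mathcal G$.

At a cyclic point $x$ in dimension $n$, the subspace $\{g(x):g\in\mathcal G\}$ is $\mathbb R^n$, by (9). Hence the values of $\mathcal A$ at $x$ fill $M_n(\mathbb R)$.

*Two points.* Let $x,x'$ be cyclic points in dimension $n$, and put

$$\mathcal V=\{(g(x),g(x')):g\in\mathcal G\}.$$

This subspace projects onto both copies of $\mathbb R^n$. Its intersection with either copy is invariant under $M_n(\mathbb R)$, so the intersection is zero or the whole copy. There are therefore two cases.

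In the first case, $\mathcal V$ is the graph of an invertible matrix $L$. By (9) and the module property, $Ty=x'+L(y-x)$ is then a link.

In the second case, $\mathcal V=\mathbb R^n\oplus\mathbb R^n$. Then $\mathcal A$ takes the value $(J(y),J(y'))$ at $(x,x')$ for arbitrary $y$ and $y'$. Since $f$ is not affine, subtracting two such values gives $(P,0)$ with $P\ne0$. The matrices $P$ for which $(P,0)$ occurs form a two-sided ideal of $M_n(\mathbb R)$. So every $P$ occurs.

*Induction on the dimension.* Let $K_n$ be the part of $K$ in dimensions at most $n$, with shorter vectors padded by zeros. Assume that $g_*$ can be approximated on $K_{n-1}$.

Evaluate the central polynomial for $M_n(\mathbb R)$ on elements of $\mathcal A$. On $K_n$ the results are continuous scalar functions that vanish on $K_{n-1}$. Let $\mathcal Z$ be the unital algebra that they generate. Then $\mathcal G|_{K_n}$ is a $\mathcal Z$-module.

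At every point of $K_n\setminus K_{n-1}$, one of these scalar functions is nonzero. In the second case above, one of them is nonzero at $x$ and zero at $x'$. So a level set of $\mathcal Z$ is either $K_{n-1}$ or a set in which every pair falls under the first case.

On a set of the latter kind, choose a point $x$ and $g\in\mathcal G$ with $g(x)=g_*(x)$. At every other point $x'$ of the set,

$$g(x')=Lg(x)=Lg_*(x)=g_*(x').$$

The module theorem completes the induction. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *Let the networks be nondegenerate, with links allowed. Put $\Psi^j=(\Phi_2^j)^{-1}\circ F^j\circ(\Phi_1^j)^{-1}$. If $\Psi^j\circ T=T\circ\Psi^i$ for every link $T$ from $\beta^i$ to $\beta^j$, then the conclusion of Theorem 1 holds.*

*Proof.* The function $g_*=\Psi-\mathrm{id}$ satisfies $g_*(Tx)=Lg_*(x)$. The law of $\Phi_1^j(z)$ is absolutely continuous. By Lusin's theorem, there is a compact set of cyclic points that has probability greater than $1-\varepsilon$ under this law and on which $g_*$ is continuous.

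Apply Lemma 4 to the union of these sets over $j$. Then apply Lemmas 3 and 1 on their compact preimages under $\Phi_1$, using that $\Phi_2$ is Lipschitz. The controls are fixed before $M$ is chosen, so the ratios lie in the stated set for large $M$. ∎

Theorem 1 is the case in which all links are identities.

*Proof of Corollary 1.* Consider three conditions on the weights: two Jacobians differ, finitely many Jacobians generate $M_d(\mathbb R)$, and (6) holds at $x=0$. Each is witnessed by the nonvanishing of an analytic function of the weights. So one example suffices.

Use $d$ active units, with $A=I$, $W$ the cyclic shift, $c=e_1$ and $b=-\tau_*c$. The Jacobians span the matrix units $e_{j+1}e_j^\top$, with indices modulo $d$, and these generate $M_d(\mathbb R)$. At $x=0$ we have $J=W$ and $a=We_1$, so (6) holds. Thus almost every network is nondegenerate.

Write $\zeta(x)=Ax+b+\tau_*c$. For a link $T$, the function $f\circ T-Lf$ is constant. The constant function and the hyperbolic tangents of nonconstant affine functions that are distinct up to sign are linearly independent [19]. So, for almost all weights, $\zeta\circ T=P\zeta$ for a signed permutation matrix $P$.

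This $P$ preserves the proper affine subspace $\zeta(\mathbb R^d)$, so it fixes the point of that subspace nearest to the origin. For almost all weights, the coordinates of this point are nonzero and have distinct absolute values. Hence $P=I$. Since $\zeta$ is injective for almost all weights, $T$ is the identity. ∎

## Appendix B. Exact Denoisers

Put $k=\alpha^2/\sigma^2$ and $\theta=\alpha x/\sigma^2$. The posterior is

$$\pi_\theta(dy)=\exp\big(\langle\theta,y\rangle-k\|y\|^2/2-\Lambda(\theta)\big)\,p(dy).$$

Its mean is the denoiser $\bar y=\nabla\Lambda$, and its covariance is $\Sigma=\nabla^2\Lambda$. Thus $J=(\alpha/\sigma^2)\Sigma$.

The ODE (1) reads $(x/\sigma)'=(\sqrt k)'\,\bar y$, so $\theta'=\frac{k'}2(\theta/k+\bar y)$. We also have $\partial_k\Lambda=-\frac12(\operatorname{tr}\Sigma+\|\bar y\|^2)$. Differentiating $\bar y$ along the ODE gives

$$\frac2{k'}\,a=\Sigma\,(\theta/k-\bar y)-\nabla\operatorname{tr}\Sigma=\nabla Q,\qquad Q=\frac{\mathrm{KL}(\pi_\theta\|p)}k-\frac{\operatorname{tr}\Sigma}2.\tag{11}$$

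For the noise predictor, $J$ becomes $(I-\alpha J)/\sigma$ and $a$ becomes $-\sqrt k\,a$. This changes neither nondegeneracy nor the links.

**Lemma 5.** *The exact denoiser of an indecomposable dataset is nondegenerate at every $\tau_*$.*

*Proof.* The map $\bar y$ is bounded and nonconstant, so it is not affine.

*The Jacobians.* The matrices $\Sigma(\theta)$ are symmetric. A nontrivial common invariant subspace would make them block diagonal. Then $\Lambda$ would be a sum over two orthogonal subspaces, and $p$ would be a product. So the algebra they generate is irreducible and closed under transposition. By the double commutant theorem, it suffices to show that its commutant consists of scalars.

A symmetric matrix in the commutant has invariant eigenspaces, so it is scalar. A nonzero skew matrix $R$ in the commutant is invertible, since its kernel is invariant. Differentiate $\Sigma R=R\Sigma$. For the symmetric tensor $\Theta=\nabla^3\Lambda$ we obtain

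$$\Theta(Ru_1,u_2,u_3)=-\Theta(u_1,Ru_2,u_3)=\Theta(u_1,u_2,Ru_3)=-\Theta(Ru_1,u_2,u_3).$$

Then $\Theta=0$ and $\bar y$ is affine, a contradiction.

*The field $a$ is nonzero almost everywhere.* Let $\theta\to\infty$ in a direction that exposes a single data point $y_1$, and put $\delta=1-\pi_\theta(y_1)$. Then $\delta\to0$ and $\operatorname{tr}\Sigma=O(\delta)$. The entropy of $\pi_\theta$ tends to zero and is at least $\delta\log(1/\delta)$. Hence $kQ\to-\log p(y_1)$, while

$$kQ\le-\log p(y_1)-\delta\log(1/\delta)+O(\delta).$$

So $Q$ is not constant. By (11) and analyticity, $a\ne0$ almost everywhere.

*Cyclic points.* Suppose that $a(x)\neq0$ and $x$ is not cyclic. The subspace $H$ in the definition is then nonzero and proper. Let $P$ and $P^\perp$ be the projections onto $H$ and $H^\perp$. For $u\in H$, the vector $P^\perp\bar y(\theta+u)$ equals a constant $c$. Therefore

$$\sum_y\pi_\theta(y)\,(P^\perp y-c)\,e^{\langle u,Py\rangle}=0\qquad(u\in H).$$

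Distinct exponentials are linearly independent. So in each fiber of $P$ on the dataset, the barycenter of $P^\perp y$ is $c$. Since the data affinely span $\mathbb R^d$, the differences of data points within fibers must span $H^\perp$.

It follows that $H$ belongs to a finite list of subspaces that does not depend on $x$. For each of them, the analytic condition $J(x)H\subset H$ fails somewhere, by irreducibility. So it holds only on a null set. ∎

**Lemma 6.** *Every link between the exact denoisers of indecomposable datasets $p$ and $\hat p$ is a linear isometry that carries $p$ to $\hat p$.*

*Proof.* In the coordinate $\theta$, write the link as $T\theta=L\theta+c$. Integrating $\hat\Sigma(T\theta)L=L\Sigma(\theta)$ gives $\nabla\hat\Lambda(T\theta)=L\bar y(\theta)+e$ for some vector $e$. The same identity and its transpose show that $L^\top L$ commutes with every $\Sigma(\theta)$. By Lemma 5, $L^\top L=sI$ for some $s>0$.

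The two covariances have equal traces, so $(\nabla\operatorname{tr}\hat\Sigma)(T\theta)=s^{-1}L\nabla\operatorname{tr}\Sigma(\theta)$. Put $\eta=L^{-1}(c/k-e)$. By (11), the condition $\hat a\circ T=La$ becomes

$$\Sigma\eta+(1-s^{-1})\nabla\operatorname{tr}\Sigma=0.$$

Thus $\langle\eta,\bar y\rangle+(1-s^{-1})\operatorname{tr}\Sigma$ is constant. Letting the posterior concentrate at each vertex of the convex hull shows that $\langle\eta,y\rangle$ is the same at all vertices. So $\eta=0$. Since $\operatorname{tr}\Sigma$ is not constant, $s=1$.

Now $L$ is orthogonal and $c=ke$. Integrating once more gives

$$\int e^{\langle\theta,L^\top(y-e)\rangle-k\|y-e\|^2/2}\,\hat p(dy)=\mathrm{const}\cdot\int e^{\langle\theta,y\rangle-k\|y\|^2/2}\,p(dy).$$

By uniqueness of Laplace transforms, $\hat p$ is the image of $p$ under $y\mapsto Ly+e$. Both have mean zero, so $e=c=0$. ∎

*Proof of Theorem 2.* The denoiser of $p$ is the block network formed by the denoisers of the factors $p_j$, and it commutes with isomorphisms. By (4), every scalar solver is therefore admissible.

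If such solvers converge in probability, pass to a subsequence that converges almost everywhere in each factor. Define $F_j$ as the limit where it exists and as zero elsewhere. The resulting map is admissible. This proves $1\subset2\subset3$.

Conversely, let $F$ be admissible. The factor denoisers are nondegenerate by Lemma 5, and their links are isomorphisms by Lemma 6. Isomorphisms commute with $F$ and with the flows. So Proposition 1 applies, which proves $3\subset1$.

Admissible maps send the Gaussian to admissible distributions, and these form a weakly closed set. It remains to realize a given admissible $q$.

Choose one factor $i$ from each isomorphism class. Its symmetry group is finite, and acts freely outside a finite union of proper subspaces. Let $\Delta$ be a Borel fundamental domain for the free part. Let $\phi:\Delta\to H_i$ be a Borel map that sends the Gaussian conditioned on $\Delta$ to $q_i$. Put $F_i(Lx)=L\phi(x)$ for $x\in\Delta$ and every symmetry $L$, and put $F_i=0$ elsewhere.

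Since $q_i$ is invariant, $F_i$ sends the Gaussian to $q_i$. Transporting $F_i$ to the isomorphic factors gives an admissible map with output law $q$. ∎

## Appendix C. Number of Evaluations

### C.1 Scalar Solvers

*Proof of Theorem 3(a).* The vector $\bar y(0)$ is a positive multiple of $\sum_yp(y)e^{-k\|y\|^2/2}y$. The norms are distinct, so these vectors span $\mathbb R^d$ as $k$ ranges over an interval. After $d$ evaluations at $x=0$, every constant vector is therefore available in (4).

Let $[y,y+e]$ be an edge of the convex hull, exposed by a vector $\nu$. It contains no third data point. With $\varsigma$ the logistic function, as $R\to\infty$,

$$\bar y(\theta+R\nu)\to y+\varsigma\big(\langle e,\theta\rangle+\mathrm{const}\big)\,e.$$

So one evaluation yields, in the limit, $u\mapsto\varsigma(\langle e,u\rangle+b)\,e$ for any $b$. By a difference quotient, one evaluation also yields $u\mapsto\langle e,u\rangle e$.

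Choose edges $e_1,\dots,e_d$ at one vertex that form a basis. No two of them are orthogonal. We store a scalar $\xi$ as the vector $\xi e_1$.

1. Project $z$ onto each $e_l$ and then onto $e_1$. These $2d$ evaluations make every affine function of $z$ available.
2. Compute each neuron with one evaluation.
3. Project the $l$-th output coordinate, taken in the basis $(e_l)$, from $e_1$ onto $e_l$. Rescale and add. This takes $d$ evaluations.

The total is $n+4d$. Locally uniform limits respect these finitely many compositions. ∎

*Upper bound in Theorem 3(b).* Choose a linear function $\xi(z)$ that separates the seeds. Interpolate each target coordinate by a polynomial in $\xi$ of degree less than $m$.

Following [16], put $s=\lceil\sqrt{md}\rceil$ and compute $\xi^2,\dots,\xi^s$. Evaluate each of the $d$ polynomials by Horner's rule in $\xi^s$. The number of multiplications is at most $s-1+dm/s\le2\sqrt{md}$.

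A product is a linear combination of two squares. A square is a limit of networks with one neuron, since for $\varsigma''(b)\ne0$

$$\xi^2=\lim_{\delta\to0}\frac{2\,[\varsigma(b+\delta\xi)-\varsigma(b)-\delta\varsigma'(b)\xi]}{\delta^2\varsigma''(b)}.$$

Apply part (a) with $n\le4\sqrt{md}$. ∎

### C.2 Dynamic Compensation on a Learned Grid

A DDIM step solves $x'=\lambda x+\mu b_i$ exactly, and $\tilde x_i=x_i$. Take $\tau_*=0$. Before an even step $i$, the registers are $u=b_{i-2}-\beta(x_i,\tau_i)$ and $v=b_{i-1}-\beta(x_i,\tau_i)$.

**Lemma 7.** *Each map in (7) and (8) is a limit of blocks of at most $C_0$ steps whose durations tend to zero. Here $C_0$ is an absolute constant.*

*Proof.* A hold is possible on any grid. We use blocks of even length that start with two holds, so that their weights do not depend on the earlier grid.

Numbers $\ell_0,\ell_1,\ell_2$ with sum $1$ are the Lagrange weights at the point $\sum_j\ell_jt_{i-j}$ exactly when they reproduce the function $t^2$. With $s=(t_{i-1}-t_{i-2})/(t_i-t_{i-1})$, this condition is

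$$\ell_0\ell_1+\ell_1\ell_2s^2+\ell_0\ell_2(1+s)^2=0.$$

The constant term is $\ell_0(1-\ell_0)$ and the leading coefficient is $\ell_2(1-\ell_2)$. If they have opposite signs, there is a root $s>0$. The closure of the attainable weights thus contains the lines $\ell_2=1$ and $\ell_0=0$.

Shrink all gaps in a block by a common factor that tends to zero. An even step then acts by $u\leftarrow\ell_2u+\ell_1v$, and an odd step acts in the same way on $v$. The two lines give $u\leftarrow u+cv$ and $u\leftarrow cu+(1-c)v$, for every $c$. So every elementary matrix, and hence every element of $GL_2$, costs a bounded number of steps.

Two holds of length $\delta/2$ give the same two waiting limits as in Lemma 2, with $\kappa=\mu/2$. That proof builds each map in (7) and (8) from a bounded number of linear operations and waits. ∎

*Upper bound in Theorem 3(c).* The dataset is indecomposable because it has no right angles. It has no nontrivial symmetry because its norms are distinct. Almost every tuple of seeds consists of distinct cyclic points. By Lemmas 4–6, the tuples $(g(z_1),\dots,g(z_m))$ with $g\in\mathcal G_0$ form a dense subspace of $\mathbb R^{md}$. So they fill it.

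Fix the $x$-registers at the seeds, and consider the remaining state $(u,v)\in\mathbb R^{2md}$. The linear operations and the maps (8) generate a group $\Gamma$. It is generated by the flows of six complete analytic vector fields: four linear fields and the two fields of (8).

We use the orbit theorem of Nagano and Sussmann together with Krener's construction [20, Chapters 5 and 8]. For a family of complete analytic fields, the orbit of a point is an immersed submanifold, of some dimension $s$. Moreover, there is a composition $\mathcal P(c)$ of $s$ of the flows, with times $c\in\mathbb R^s$, whose value at that point has rank $s$ as a function of $c$ at some $c^\circ$.

Apply this to the origin, so that $s\le2md$. Let $\mathcal T$ be the tangent space of the orbit at the origin. For every $P\in\Gamma$ and each of the six fields $Z$, differentiating $P^{-1}e^{cZ}P(0)$ in $c$ gives

$$DP(0)^{-1}Z(P(0))\in\mathcal T.$$

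The limit $\delta\to0$ in (10) holds locally in $C^1$. By induction, for each $g\in\mathcal G_0$ the translation $v\leftarrow v+g(z)$ is a local $C^1$ limit of elements of $\Gamma$. Pass to this limit, with $Z$ one of the fields of (8). We find that $\mathcal T$ contains

$$\big(f(z+g(z))-f(z),\,0\big)\qquad\text{and}\qquad\big(a(z+g(z)),\,0\big).$$

The functions appearing here span $\mathcal G_0$. Hence $\mathcal T\supset\mathbb R^{md}\times\{0\}$.

It follows that the $u$-component of $\mathcal P(c^\circ)^{-1}\mathcal P(c)(0)$ vanishes at $c^\circ$ and is a submersion there. So it covers a neighborhood of zero. After one more scaling, every $u\in\mathbb R^{md}$ is reached with at most $4md+1$ operations.

Two very short uncompensated steps produce $u=v=0$ in the limit. Run the operations by Lemma 7, choosing later blocks first as in Lemma 2. Finish with one hold up to time $1$. The limiting output is $C'z+E'(f(z)+u)$, where $E'\ne0$ because $\mu$ never vanishes. This is an arbitrary tuple, and the number of steps is at most $C_0(4md+1)+3$. ∎

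### C.3 Lower Bounds

The real field with the exponential function is o-minimal [21]. In an o-minimal structure, the image of a definable subset of $\mathbb R^P$ under a definable map has dimension at most $P$, and so does its closure [22].

The denoiser of a dataset is definable as a function of $(\theta,k)$. So a family of solvers that is described by $P$ real parameters in this way can fit $m$ seeds only if $P\ge md$.

In (4), absorb the scale factors into the coefficients. There remain $(N+1)(N+2)/2$ coefficients and $N$ values of $k$. Thus $md\le P<(N+3)^2/2$, which gives the lower bound in (b).

A compensated DDIM step is determined by six numbers: $\alpha$, $\sigma$, two Lagrange weights and two update coefficients. Thus $md\le6M$, which gives the lower bound in (c). ∎
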